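\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\agents}{\mathcal{A}}
\newcommand{\C}{C^{\lozenge H}}
\newcommand{\E}{E^{\lozenge H}}
\newcommand{\cor}[1]{\mathit{correct}_{#1}}
\newcommand{\ev}{\lozenge}
\newcommand{\alw}{\square}
\newcommand{\once}{\blacklozenge}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ECH}{\mathsf{ECH}}
\newcommand{\PG}{\mathfrak{G}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\start}{\overline{\mathit{start}}}
\newcommand{\kchoice}{\mathit{choice}}
\newcommand{\kcommit}{\mathit{commit}}
\newcommand{\kstep}{\mathit{step}}
\newcommand{\kaccept}{\mathit{accept}}
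\newcommand{\Anc}{\mathrm{Anchor}}
\newcommand{\Open}{\mathrm{Open}}
\newcommand{\Saved}{\mathrm{Saved}}
\newcommand{\Act}{\mathrm{Active}}
\newcommand{\Pre}{\mathrm{Pre}}

\title{Hope, Eventually!\\[4pt]
\large Axioms for Eventual Common Hope and Their Limit under Perfect Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eventual common hope is the group attitude that governs all-or-nothing action in the presence of byzantine agents. Without faults, it is the eventual common knowledge of Halpern and Moses. We determine its logic over linear-time interpreted systems with a fixed number $n\ge2$ of agents, of which at most $f<n$ fail, and do so permanently. Over all such systems, the fixed-point axiom and the induction rule, added to axioms for time, faults, and either knowledge or hope alone, are complete for consequence from finitely many assumptions. This consequence relation is EXPTIME-complete. Over systems with perfect recall, one further axiom yields completeness, provided that knowledge and eventual common hope are applied only to provably stable formulas. Without this proviso, satisfiability under perfect recall is exactly as hard as deciding the winner of computable parity games with priorities $0,1,2$. Validity is then neither $\Pi^1_1$ nor $\Sigma^1_1$. It is strictly harder than for ordinary common knowledge and cannot be axiomatized even with effective $\omega$-rules, already for two fault-free agents.
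\end{abstract}

\section{Motivation and Background}
\label{sec:intro}

The TARK'21 paper ``Fire!''~\cite{FKS21} by Fruzsa, Kuznets, and Schmid isolates the core of consistent broadcasting~\cite{ST87} as a problem called \emph{Firing Rebels with Relay}~(FRR). Correct agents may fire only after a genuine trigger event, they must fire when enough agents learn of it, and once one of them fires, all must follow. The paper shows that the relevant state of information is \emph{eventual common hope}. Agent~$i$ \emph{hopes} that~$\varphi$, written $H_i\varphi$, if it is faulty or knows that $\varphi$ holds unless it is faulty. Eventual common hope $\C\varphi$ is the greatest solution of
\[
\chi\quad\leftrightarrow\quad\bigwedge\nolimits_{i}\ev H_i(\varphi\land\chi).
\]
If no agent can fail, this is \emph{eventual common knowledge}, which Halpern and Moses~\cite{HM90} proposed as a substitute for common knowledge under asynchronous communication.

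Arguments about these modalities rest on two principles: the equation above and the corresponding induction rule. Do they suffice? An axiomatization of eventual common hope, independent of the knowledge modality, is the first open problem listed in~\cite{FKS21}. We are not aware of a solution even in the fault-free case.

The standard treatment of common knowledge does not apply. A failure of common knowledge is witnessed by a finite path of indistinguishable points. A failure of $\C\varphi$ requires an agent who, at \emph{every} future moment, considers possible a point closer to refuting~$\varphi$. The witness is thus an infinitely branching well-founded tree, and $\C\varphi$ can fail although all finite levels of eventual mutual hope hold~\cite{HM90}. We show that this difference costs nothing over arbitrary systems. Under perfect recall, it takes the logic beyond~$\Pi^1_1$, and we determine exactly how far.

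\medskip\noindent
\textbf{Related work:}
Hope originates in the byzantine runs-and-systems framework of Kuznets et al.~\cite{KPSF19} and was first axiomatized by Fruzsa~\cite{Fru19}. Van Ditmarsch, Fruzsa, and Kuznets~\cite{DFK22} identified it as a $\mathsf{KB4}$ modality and axiomatized the time-free notion of common hope; see also~\cite{Fru24}. Dynamic extensions for repair were axiomatized in~\cite{DFKS24}. Our treatment of individual hope and of the bound on faults follows~\cite{DFK22}.

For knowledge and linear time with \emph{ordinary} common knowledge, the picture is due to Halpern and Vardi~\cite{HV89} and to Halpern, van der Meyden, and Vardi~\cite{HMV04}. With at least two agents, validity is axiomatizable and EXPTIME-complete over all systems, and $\Pi^1_1$-complete under perfect recall. No logic in their classification exceeds~$\Pi^1_1$ (see~\cite[Table~1]{HMV04}). Epistemic fixed points under perfect recall have also been studied from the viewpoint of model checking~\cite{BDE13}.

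Eventual common hope nests a least fixed point,~$\ev$, inside a greatest one. It therefore lies outside the flat fixed-point logics of Santocanale and Venema~\cite{SV10}. Completeness of the full $\mu$-calculus~\cite{Wal00} does not settle the question either, since derivations there may leave our language. A different logic with such an alternation, fair CTL, was axiomatized by Ghilardi and van Gool~\cite{GG16}.

We borrow several tools. The description of variants of common knowledge by \emph{ensembles} of local events comes from~\cite[Ch.~11]{FHMV95} and~\cite{GM13}, and elimination of types from Pratt~\cite{Pra79}. Our lower bound combines the simulation of Turing machines along chains of indistinguishable runs~\cite{HV89,Mey98} with a variant of the breakpoint construction of Miyano and Hayashi~\cite{MH84}.

\medskip\noindent
\textbf{Detailed contributions:}
Fix $n\ge2$ agents, of which at most $f<n$ fail, faults being permanent. Taking $f=0$ gives each result for eventual common knowledge.
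\begin{enumerate}
\item Over all interpreted systems, the fixed-point axiom and the induction rule, together with basic axioms for knowledge, time, and faults, derive every consequence of a finite specification (Theorem~\ref{thm:complete}). The same holds with hope in place of knowledge (Theorem~\ref{thm:hope}), which solves the problem from~\cite{FKS21}. The logic is EXPTIME-complete (Theorem~\ref{thm:exptime}).
\item Over systems with perfect recall, one more axiom suffices if knowledge and eventual common hope are applied only to provably stable formulas (Theorem~\ref{thm:stable}).
\item For unrestricted formulas, satisfiability under perfect recall is complete for the class $\Game(\Sigma^0_2\vee\Pi^0_2)$, whether or not systems are required to be synchronous (Theorem~\ref{thm:exact}). In particular, even effective infinitary calculi are incomplete (Corollary~\ref{cor:omega}).
\end{enumerate}

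\noindent
\textbf{Paper organization:}
Section~\ref{sec:prelim} fixes the semantics and the complexity class. Section~\ref{sec:logic} develops the results, and Section~\ref{sec:concl} lists remaining questions. The longer proofs are given in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

Let $\agents=\{1,\dots,n\}$, where $n\ge2$ and $0\le f<n$ are fixed. A \emph{run}~$r$ assigns to each time $t\in\N$ a state of the environment and a local state $r_i(t)$ for each agent~$i$. Pairs $(r,t)$ are \emph{points}, and $(r,t)\sim_i(r',t')$ means $r_i(t)=r'_i(t')$. An \emph{interpreted system}, or just \emph{system}, is a nonempty set of runs with a valuation of the atoms at its points. There are countably many atoms, including $\cor{1},\dots,\cor{n}$. Formulas are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\land\varphi\mid K_i\varphi\mid\ev\varphi\mid Y\varphi\mid\once\varphi\mid\C\varphi .
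\]
This is the language used in~\cite{FKS21} with the addition of~$\once$ (``once''), which we need only in Section~\ref{sec:stable}. Besides the usual Boolean abbreviations, with $\bot:=\neg\top$, we write $\alw\varphi:=\neg\ev\neg\varphi$ and
\[
B_i\varphi:=K_i(\cor{i}\to\varphi),\qquad
H_i\varphi:=\cor{i}\to B_i\varphi,\qquad
\E\varphi:=\bigwedge\nolimits_{i\in\agents}\ev H_i\varphi .
\]
At $(r,t)$, the formula $K_i\varphi$ is true iff $\varphi$ is true at all points $y\sim_i(r,t)$. The formulas $\ev\varphi$ and $\once\varphi$ are true iff $\varphi$ is true at $(r,t')$ for some $t'\ge t$ and some $t'\le t$, respectively. The formula $Y\varphi$ is true iff $t>0$ and $\varphi$ is true at $(r,t-1)$. Thus $\neg Y\top$ marks time~$0$.

We let a set $X$ of points also stand for an atom true exactly on~$X$. Then $\C\varphi$ is true exactly on the greatest fixed point of the monotone map $X\mapsto\E(\varphi\land X)$. This gives the principle of \emph{coinduction}: if $\E(\varphi\land X)$ is true throughout~$X$, then so is $\C\varphi$.

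A formula is \emph{valid} in a system if it is true at all its points. We require every system to validate
\[
\neg\cor{i}\to\alw\neg\cor{i}\quad(i\in\agents),
\qquad\qquad
\bigvee\nolimits_{G\subseteq\agents,\ |G|=n-f}\ \bigwedge\nolimits_{i\in G}\cor{i}.
\tag{F}
\]
No particular protocol or network is assumed. A system has \emph{perfect recall} if $(r,t)\sim_i(r',t')$ implies that the sequences $r_i(0),\dots,r_i(t)$ and $r'_i(0),\dots,r'_i(t')$ coincide after consecutive repetitions are removed. It is \emph{synchronous} if $(r,t)\sim_i(r',t')$ implies $t=t'$.

Throughout, $\Gamma$ is a finite set of formulas. We write $\Gamma\models\varphi$ if $\varphi$ is valid in every system in which all of $\Gamma$ is valid. We write $\Gamma\models_\pr\varphi$ if this holds for systems with perfect recall.

\begin{definition}[Computable parity games]\label{def:games}
Players I and II alternately choose natural numbers, starting with~I. A \emph{position} is a finite sequence of even length. Let $c$ be a computable function that assigns a \emph{priority} $c(x,u)\in\{0,1,2\}$ to each $x\in\N$ and each position~$u$. Player~I wins a play of game~$x$ if the largest priority occurring at infinitely many of its positions is not~$1$. The class $\PG$ consists of all sets of the form
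\[
\{x\in\N: \text{I has a winning strategy in game } x\}.
\]
\end{definition}

The winning conditions ``eventually only~$0$, or infinitely often~$2$'' are the unions of a lightface $\Sigma^0_2$ set and a lightface $\Pi^0_2$ set. In the notation of the game quantifier, $\PG=\Game(\Sigma^0_2\vee\Pi^0_2)$. By a theorem of Bradfield~\cite{Bra03}, the complements of these sets form the third level of the arithmetical $\mu$-calculus, whose first level is~$\Pi^1_1$. Our proofs do not use this identification.

We do use that $\PG$ contains both $\Sigma^1_1$ and~$\Pi^1_1$. Given a computable tree, assign priority~$0$ while the moves of~I stay in the tree and $1$ afterwards. Then I wins iff the tree has an infinite branch. Alternatively, assign~$1$ while the moves of~II stay in the tree and $0$ afterwards. Then I wins iff the tree is well-founded.

\section{The Logic of Eventual Common Hope}
\label{sec:logic}

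\subsection{Axioms}

\begin{definition}[The calculus $\ECH$]\label{def:calculus}
The calculus consists of the propositional tautologies and modus ponens, the $\mathsf{S5}$ axioms and necessitation for each~$K_i$, the axioms~(F), the \emph{temporal part}
\begin{align*}
&\text{(T1)}\quad Y(\varphi\land\psi)\leftrightarrow Y\varphi\land Y\psi
&&\text{(T2)}\quad Y\neg\varphi\leftrightarrow Y\top\land\neg Y\varphi\\
&\text{(T3)}\quad Y\ev\varphi\leftrightarrow Y\top\land(Y\varphi\lor\ev\varphi)
&&\text{(T4)}\quad \once\varphi\leftrightarrow\varphi\lor Y\once\varphi
\end{align*}
\[
\text{(Mon)}\ \frac{\varphi\to\psi}{Y\varphi\to Y\psi}\qquad
\text{(Succ)}\ \frac{\neg Y\varphi}{\neg\varphi}\qquad
\text{(Init)}\ \frac{\varphi\to Y\varphi}{\neg\varphi}\qquad
\text{(Inv)}\ \frac{Y\varphi\to\varphi\quad\ \varphi\to\neg\psi}{\varphi\to\neg\ev\psi}
\]
and the two principles for eventual common hope:
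\[
\text{(Fix)}\quad \C\varphi\leftrightarrow\E(\varphi\land\C\varphi)
\qquad\qquad
\text{(Ind)}\quad\frac{\psi\to\E(\varphi\land\psi)}{\psi\to\C\varphi}.
\]
We write $\Gamma\vdash\varphi$ if $\varphi$ is derivable with the members of $\Gamma$ as additional axioms (not as schemes). We write $\Gamma\vdash_\pr\varphi$ if the derivation may also use the scheme
\[
K_i\varphi\to\alw K_i\once\varphi.\tag{PR}
\]
\end{definition}

The truth conditions show directly that $\vdash$ is sound for~$\models$, with (Ind) expressing coinduction. Under perfect recall, if $t\le t'$ and $(r',s')\sim_i(r,t')$, then $(r',s)\sim_i(r,t)$ for some $s\le s'$. Hence $\vdash_\pr$ is sound for~$\models_\pr$.

The temporal part is used only through the next lemma, whose proof follows the usual pattern for linear time~\cite{GPSS80,LPZ85}. Call the atoms and the formulas beginning with $K_i$ or $\C$ \emph{letters}. A \emph{timeline} assigns arbitrary truth values to the letters at each $t\in\N$. All other formulas are evaluated on it by the Boolean and temporal truth conditions.

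\begin{lemma}[Temporal reasoning]\label{lem:temporal}
Suppose that $\Gamma\vdash\xi$, and that $\zeta$ is true at all times on every timeline on which $\xi$ is true at all times. Then $\Gamma\vdash\zeta$. The same holds for~$\vdash_\pr$.
\end{lemma}

The proof is in the Appendix, p.~\pageref{pf:temporal}.

\subsection{Completeness over All Systems}

The definitions and lemmas of this subsection apply equally to $\vdash$ and $\vdash_\pr$; we write $\vdash$ for either. We may assume that $\Gamma$ contains~(F).

A formula $\lambda$ is \emph{$i$-local} if $\Gamma\vdash\lambda\to K_i\lambda$. By $\mathsf{S5}$, the $i$-local formulas include all $K_i\theta$ and are closed under Boolean connectives. Moreover,
\begin{equation}\label{eq:local}
\text{if $\lambda$ is $i$-local and }\Gamma\vdash\lambda\to\theta,\text{ then }\Gamma\vdash\lambda\to K_i\theta .
\end{equation}

\begin{definition}[Types, views, and traces]
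A \emph{closure} for $\Gamma$ and $\varphi$ is a finite set $\Sigma\supseteq\Gamma\cup\{\varphi\}$ that is closed under subformulas and contains $\E(\psi\land\C\psi)$ whenever it contains~$\C\psi$. It comes with sets $\Lambda_i\subseteq\Sigma$ of $i$-local formulas that include all $K_i\theta\in\Sigma$.

A \emph{type} is a set $s$ with $\Gamma\subseteq s\subseteq\Sigma$ that respects $\neg$ and~$\land$, contains $\theta$ whenever it contains $K_i\theta$, and contains $\C\psi\in\Sigma$ iff it contains $\E(\psi\land\C\psi)$. Its \emph{$i$-view} is $s|_i:=s\cap\Lambda_i$. A \emph{trace} over a set $S$ of types is a sequence $\rho\colon\N\to S$ in which membership of formulas from $\Sigma$ obeys the truth conditions for $Y$, $\ev$, and~$\once$.
\end{definition}

In the \emph{least} closure, $\Lambda_i$ consists of the formulas $K_i\theta\in\Sigma$ only, and $|\Sigma|$ is linear in the size of $\Gamma$ and~$\varphi$. Let $\widehat s$ be the conjunction of the members of $s$ and the negations of the other members of~$\Sigma$. For an $i$-view~$a$, define $\widehat a$ likewise relative to~$\Lambda_i$; this formula is $i$-local. For a set $S$ of types or of $i$-views, let $\widehat S:=\bigvee_{s\in S}\widehat s$.

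We do not try to construct the well-founded trees that refute $\C\psi$. We instead identify the obstacle to their existence. It is a family of sets of views, and so a single formula describes it.

\begin{definition}[Ensembles and defects]\label{def:defect}
Let $S$ be a set of types and $\C\psi\in\Sigma$. A \emph{$\psi$-ensemble} over $S$ is a family $(Z_i)_{i\in\agents}$ of sets of $i$-views with the following property. Whenever $\rho$ is a trace over~$S$ with $\cor{i}\in\rho(t)$ and $\rho(t)|_i\in Z_i$, we have $\psi\in\rho(t)$, and for every $j$ there is $t'\ge t$ with $\cor{j}\notin\rho(t')$ or $\rho(t')|_j\in Z_j$.

A type $s\in S$ is \emph{defective} in $S$ if one of the following holds:
\begin{itemize}
\item[(D1)] $s$ occurs in no trace over~$S$;
\item[(D2)] for some $K_i\theta\in\Sigma\setminus s$, every $s'\in S$ with $s'|_i=s|_i$ contains~$\theta$;
\item[(D3)] for some $\C\psi\in\Sigma$, some $\psi$-ensemble over~$S$, and some~$i$, we have $s|_i\in Z_i$ but $B_i(\psi\land\C\psi)\notin s$.
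\end{itemize}
\end{definition}

\begin{lemma}[Defective types are refutable]\label{lem:refute}
If $\Gamma\vdash\widehat S$ and $s$ is defective in~$S$, then $\Gamma\vdash\neg\widehat s$.
\end{lemma}
\begin{proof}
On a timeline where $\widehat S$ is always true, the sets of true members of $\Sigma$ form a trace over~$S$. Case (D1) thus follows from Lemma~\ref{lem:temporal}. In case (D2), put $a:=s|_i$. From $\widehat S$ we derive $\widehat a\to\theta$, and then $\widehat a\to K_i\theta$ by~\eqref{eq:local}. But $\widehat s$ implies $\widehat a\land\neg K_i\theta$.

In case (D3), put
\[
\eta:=\bigwedge\nolimits_{k\in\agents}\ev\bigl(\cor{k}\to\widehat{Z_k}\bigr).
\]
The definition of an ensemble and Lemma~\ref{lem:temporal} give $\Gamma\vdash\widehat{Z_j}\to(\cor{j}\to\psi\land\eta)$ for every~$j$. Since $\widehat{Z_j}$ is $j$-local, \eqref{eq:local} yields
\begin{equation}\label{eq:ensemble}
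\Gamma\vdash\widehat{Z_j}\to B_j(\psi\land\eta).
\end{equation}
By Lemma~\ref{lem:temporal} again, $\Gamma\vdash\eta\to\E(\psi\land\eta)$. Now (Ind) gives $\Gamma\vdash\eta\to\C\psi$. Together with~\eqref{eq:ensemble}, we obtain $\Gamma\vdash\widehat{Z_i}\to B_i(\psi\land\C\psi)$, which refutes~$\widehat s$.
\end{proof}

A \emph{trace system} has one run for each member of a nonempty set of traces. An atom is true at a point iff it belongs to the type of that point. The local states may be chosen in any way such that $i$-indistinguishable points have equal $i$-views. We say that a point \emph{contains} or \emph{lacks} a formula if its type does. The next lemma is proved on p.~\pageref{pf:truth}.

\begin{lemma}[Truth Lemma]\label{lem:truth}
Assume that a trace system satisfies the following conditions.
\begin{itemize}
\item[\textup{(W1)}] If a point $x$ lacks $K_i\theta\in\Sigma$, then some $y\sim_i x$ lacks~$\theta$.
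\item[\textup{(W2)}] If $\C\psi\in\Sigma$ and $\psi$ is true exactly at the points containing it, then, for each~$i$, every point where $B_i(\psi\land\C\psi)$ is true contains this formula.
\end{itemize}
Then every member of $\Sigma$ is true exactly at the points containing it.
\end{lemma}

Let $I_S$ denote the trace system of all traces over~$S$ in which the local state of each agent is its current view.

\begin{lemma}[Elimination]\label{lem:elim}
Fix a closure for $\Gamma$ and~$\varphi$. Starting from all types, delete defective types one at a time until a set $S$ without defective types remains. If all types in $S$ contain~$\varphi$, then $\Gamma\vdash\varphi$. Otherwise, $\Gamma$ is valid in $I_S$ and $\varphi$ is not.
\end{lemma}
\begin{proof}
For the set of all types, $\widehat S$ is derivable by propositional reasoning from $\Gamma$, factivity of~$K_i$, and (Fix). By Lemma~\ref{lem:refute}, it remains derivable after each deletion. This proves the first claim.

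In the second case, $S$ is nonempty. The absence of (D1) means that each type in $S$ occurs in~$I_S$, and then the absence of (D2) gives (W1). For (W2), let $Z_i$ be the set of local states at which $B_i(\psi\land\C\psi)$ is true. At a point where $i$ is correct and has its view in~$Z_i$, both $\psi$ and $\C\psi$ are true. So this point contains~$\psi$, and by (Fix), each $j$ is eventually faulty or has its view in~$Z_j$. Thus $(Z_i)_i$ is a $\psi$-ensemble, and the absence of (D3) gives (W2). Lemma~\ref{lem:truth} concludes the proof.
\end{proof}

Applying Lemma~\ref{lem:elim} to the least closure, we obtain our first main result.

\begin{theorem}[Completeness]\label{thm:complete}
For every finite $\Gamma$ and every~$\varphi$,
\[
\Gamma\models\varphi\qquad\text{iff}\qquad\Gamma\vdash\varphi .
\]
If these fail, there is a countermodel with at most exponentially many local states in the size of $\Gamma$ and~$\varphi$.
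\end{theorem}

The proof never introduces~$\once$, so the theorem also holds with $\once$ and (T4) removed. Knowledge can be removed as well. The \emph{hope language} has the $H_i$ as primitives in place of the~$K_i$, and $\cor{i}$ is an abbreviation for $\neg H_i\bot$ rather than an atom. This agrees with the semantics above. Let $\vdash_H$ be the calculus of Def.~\ref{def:calculus} for this language, with $\mathsf{S5}$ replaced by necessitation for $H_i$ and the $\mathsf{KB4}$ axioms
\[
H_i(\varphi\to\psi)\to(H_i\varphi\to H_i\psi),\qquad
\varphi\to H_i\neg H_i\neg\varphi,\qquad
H_i\varphi\to H_iH_i\varphi .
\]

\begin{theorem}[Completeness without knowledge]\label{thm:hope}
For finite $\Gamma$ and $\varphi$ in the hope language, $\Gamma\models\varphi$ iff\/ $\Gamma\vdash_H\varphi$.
\end{theorem}

For lower bounds, we need a way to impose a condition on many runs by a single formula. Eventual common hope can do this because a fact that is true only at time~$0$ leaves a correct agent no later opportunity to hope it. Define
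\[
\delta_\gamma:=\neg Y\top\land\alw\Bigl(\gamma\land\bigwedge\nolimits_i\cor{i}\Bigr),
\qquad\qquad
\Anc(\gamma):=\delta_\gamma\land\C\delta_\gamma .
\]
A system is \emph{fault-free} if all agents are correct at all its points.

\begin{lemma}[Anchoring]\label{lem:anchor}
Let $\gamma$ and $\varphi$ be in the hope language.
\begin{enumerate}
\item If $\Anc(\gamma)$ is true at~$x$, it is true at every $y\sim_ix$ where $i$ is correct.
\item If $\gamma$ is valid in a synchronous fault-free system, then $\Anc(\gamma)$ is true at time~$0$ of all its runs.
\item If $\Anc(\gamma)\land\varphi$ is satisfiable under perfect recall, then $\varphi$ is true at time~$0$ of some run of a fault-free system with perfect recall in which $\gamma$ is valid.
\end{enumerate}
\end{lemma}

\begin{theorem}[Complexity over all systems]\label{thm:exptime}
Deciding whether $\Gamma\models\varphi$, for finite~$\Gamma$, is EXPTIME-complete. It is EXPTIME-hard already for $\Gamma=\varnothing$.
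\end{theorem}

The last three statements are proved in the Appendix, starting on p.~\pageref{pf:hope}.

\subsection{Perfect Recall and Stable Facts}
\label{sec:stable}

Agents in $I_S$ may forget, whereas the agents of~\cite{FKS21} do not. In coordination problems, however, agents typically reason about facts that stay true once they become true. For such facts, we can store the entire relevant history in a view.

Call $\theta$ \emph{$\Gamma$-stable} if $\Gamma\vdash_\pr\theta\to\alw\theta$. The next lemma often allows this to be checked by inspection.

\begin{lemma}[Stable formulas]\label{lem:stable}
The formulas $\neg\cor{i}$, $\once\theta$, and $\alw\theta$ are $\Gamma$-stable for every~$\theta$. The $\Gamma$-stable formulas are closed under $\land$, $\lor$, $\ev$, $K_i$, $B_i$, $H_i$, and~$\C$.
\end{lemma}

\begin{theorem}[Completeness for stable facts under perfect recall]\label{thm:stable}
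Let $\Gamma$ be finite. Assume that $\psi$ is $\Gamma$-stable whenever $K_i\psi$ or $\C\psi$ is a subformula of a member of\/ $\Gamma\cup\{\varphi\}$. Then
\[
\Gamma\models_\pr\varphi\qquad\text{iff}\qquad\Gamma\vdash_\pr\varphi .
\]
\end{theorem}

Both proofs are in the Appendix, starting on p.~\pageref{pf:stable}.

\begin{remark}[Firing Rebels]
In~\cite{FKS21}, FRR is specified by requiring three formulas to be valid. They form a finite set~$\Gamma$, so their consequences over all systems are derivable and decidable. The Lifting Lemma of that paper concludes $\E\start\to\C\start$ for $n\ge3f+1$, where $\start$ says that the trigger has occurred at a correct agent. Its proof uses perfect recall and a stability property of~$\start$. If $\start\to\alw\start$ is added to~$\Gamma$, then the specification and this conclusion satisfy the hypothesis of Theorem~\ref{thm:stable}.
\end{remark}

\subsection{Perfect Recall in General}
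\label{sec:recall}

No effective strengthening of the calculus can make the hypothesis of Theorem~\ref{thm:stable} unnecessary. This follows from our second main result.

\begin{theorem}[Exact complexity under perfect recall]\label{thm:exact}
For every $n\ge2$ and $0\le f<n$, the set of formulas satisfiable in systems with perfect recall is many-one complete for $\PG=\Game(\Sigma^0_2\vee\Pi^0_2)$. The same holds for synchronous systems with perfect recall. Hardness holds already in the hope language without~$\once$.
\end{theorem}

For the upper bound, one player builds runs and the other asks for witnesses of ignorance. The three priorities correspond to the three things the second player can do: watch a run grow, keep challenging the same denial of eventual common hope, or raise a new challenge. The details are on p.~\pageref{pf:upper}.

\begin{lemma}[Upper bound]\label{lem:upper}
Both sets in Theorem~\ref{thm:exact} belong to~$\PG$.
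\end{lemma}

For the lower bound, the difficulty is that the modality $\ev$ gives the second player very little power. He can wait until an agent has seen a long prefix of some sequence, but the first player then supplies an indistinguishable run in which the sequence may continue as she pleases. We first show that waiting is enough to simulate any game in Def.~\ref{def:games}.

A \emph{block} is a finite sequence of natural numbers, and a \emph{list} is a finite sequence of blocks. We write $\sigma g$ for the list $\sigma$ with the block $g$ appended, and $\beta{\restriction}k$ for the first $k$ entries of $\beta\in\N^\omega$. For a set $V$ of lists, let
\[
\Pre(V):=\{\sigma:\ \exists\beta\in\N^\omega\ \forall k\ \exists g\ (g\text{ extends }\beta{\restriction}k\text{ and }\sigma g\in V)\}.
\]

\begin{lemma}[Waiting suffices]\label{lem:waiting}
For every $X\in\PG$ there are uniformly decidable sets $D_x$ of lists, each containing the empty list, with the following properties.
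\begin{enumerate}
\item If $x\in X$, there is $\beta\in\N^\omega$ such that, for every infinite sequence $g_1,g_2,\dots$ of finite prefixes of~$\beta$, infinitely many of the lists $(g_1,\dots,g_m)$ lie in~$D_x$.
\item Let $V$ be a set of lists that contains the empty list and whose members are assigned ordinal ranks. Suppose that $V\subseteq\Pre(V)$, and that every $\sigma\in V\setminus D_x$ belongs to $\Pre(\{\sigma'\in V:\sigma'\text{ has smaller rank than }\sigma\})$. Then $x\in X$.
\end{enumerate}
\end{lemma}

We then let agent~1 observe lists and agent~2 observe their infinite continuations. Chains of indistinguishable runs certify membership in~$D_x$, and a denial of eventual common hope supplies the ranks.

\begin{lemma}[Lower bound]\label{lem:lower}
For every $X\in\PG$, one can compute from $x$ a formula $\varphi_x$ of the hope language without $\once$ such that:
\begin{enumerate}
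\item if $x\in X$, then $\varphi_x$ is satisfiable in a synchronous fault-free system with perfect recall;
\item if $\varphi_x$ is satisfiable in a system with perfect recall, then $x\in X$.
\end{enumerate}
\end{lemma}

These two lemmas are proved on pp.~\pageref{pf:waiting} and~\pageref{pf:lower}. Theorem~\ref{thm:exact} is the combination of Lemmas~\ref{lem:upper} and~\ref{lem:lower}.

Call a calculus \emph{effective} if its axioms and rule instances can be computably enumerated, each instance with a computably enumerated, possibly infinite, set of premises. This includes calculi with the usual $\omega$-rules.

\begin{corollary}[No infinitary axiomatization]\label{cor:omega}
The set of formulas valid in all systems with perfect recall is both $\Pi^1_1$-hard and $\Sigma^1_1$-hard, and hence belongs to neither class. No effective calculus is sound and complete for it. This holds in particular for eventual common knowledge of two agents.
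\end{corollary}
\begin{proof}
Hardness follows from Theorem~\ref{thm:exact} by complementation, since $\Sigma^1_1\cup\Pi^1_1\subseteq\PG$. Neither of these two classes includes the other. A formula is a theorem of an effective calculus iff it belongs to every set that contains the axioms and is closed under the rules, and this is a $\Pi^1_1$ condition. For the last claim, take $n=2$ and $f=0$.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:concl}

The two principles used to reason about eventual common hope are complete over all interpreted systems. With one recall axiom, they remain complete for stable facts under perfect recall. For arbitrary formulas under perfect recall, replacing common knowledge by its eventual version strictly increases the complexity of validity.

Two questions remain open. Our lower bound uses $Y$ to make agents advance in lockstep, so it does not determine the complexity when $\ev$ is the only temporal operator, or when systems must be closed under arbitrary delays. It also uses an unstable formula under $\C$ for anchoring. We do not know whether validity under perfect recall, without assumptions~$\Gamma$, is decidable when $\C$ is restricted to stable formulas and the $K_i$ are unrestricted.

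\appendix
\section*{Appendix}

We use the standard local description of the temporal truth conditions. Let $\Delta$ be a finite set of formulas closed under subformulas. A finite or infinite sequence of subsets of $\Delta$ is \emph{coherent} if the following holds for the formulas in~$\Delta$. Its first member contains no $Y\theta$, and contains $\once\theta$ iff it contains~$\theta$. Consecutive members $s,s'$ satisfy
\begin{equation}\label{eq:step}
\begin{aligned}
Y\theta\in s'&\iff\theta\in s,\\
\ev\theta\in s&\iff\theta\in s\text{ or }\ev\theta\in s',\\
\once\theta\in s'&\iff\theta\in s'\text{ or }\once\theta\in s.
\end{aligned}
\end{equation}
A set \emph{settles} $\ev\theta$ if it contains $\theta$ or lacks $\ev\theta$. Membership in an infinite sequence obeys the temporal truth conditions iff the sequence is coherent and each $\ev\theta\in\Delta$ is settled infinitely often.

\begin{proof}[Proof of Lemma~\ref{lem:temporal}]\label{pf:temporal}
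Let $\Delta$ consist of the subformulas of $\xi$, $\zeta$, and $Y\top$, and define $\widehat s$ for $s\subseteq\Delta$ relative to~$\Delta$. A formula is \emph{consistent} if its negation is not derivable from~$\Gamma$. Form a graph whose vertices are the sets $s$ with $\widehat s$ consistent, with an edge from $s$ to $s'$ if $Y\widehat s\land\widehat{s'}$ is consistent. Each vertex respects the Boolean connectives and contains~$\xi$, and the disjunction of all $\widehat s$ over the vertices is derivable.

By (Mon), (T1), and (T2), the operator $Y$ distributes over finite disjunctions. Moreover, $Y\widehat s$ implies $Y\top$, implies $Y\theta$ for $\theta\in s$, and implies $\neg Y\theta$ for $\theta\in\Delta\setminus s$. With (T3) and (T4), this shows that edges satisfy~\eqref{eq:step}. Call a vertex \emph{initial} if it lacks $Y\top$. Since $Y\theta\to Y\top$ is derivable for all~$\theta$, (T4) shows that initial vertices satisfy the condition on first members. We make three observations.

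First, every vertex $s$ has a successor. Otherwise $\neg Y\widehat s$ would be derivable, and (Succ) would refute~$\widehat s$.

Second, every vertex is reachable from an initial one. Let $U$ be the set of vertices that are not. Its members contain $Y\top$ and have all their predecessors in~$U$. Hence $\widehat U\to Y\widehat U$ is derivable, and (Init) shows that $U$ is empty.

Third, from every vertex $s$ one can reach a vertex that settles a given $\ev\theta\in\Delta$. Let $U$ now be the set of vertices reachable from~$s$, including~$s$. Then $Y\widehat U\to\widehat U$ is derivable. If no member of $U$ contains~$\theta$, then (Inv) gives $\widehat U\to\neg\ev\theta$, so $s$ itself lacks~$\ev\theta$.

By these observations, every vertex lies on an infinite path that starts at an initial vertex and settles each $\ev\theta\in\Delta$ infinitely often. The path defines a timeline on which truth and membership agree for~$\Delta$, so $\xi$ is always true on it. By assumption, every vertex therefore contains~$\zeta$, and $\zeta$ is derivable.
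\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:truth}]\label{pf:truth}
We use induction on formulas. The atomic, Boolean, and temporal cases follow from the definition of a trace. If $x$ contains $K_i\theta$, then each $y\sim_ix$ contains it too, and hence contains~$\theta$. Together with (W1), this settles the case of $K_i\theta$.

Consider $\C\psi$, and let $X$ be the set of points containing it. For $x\in X$ and any~$i$, some point $y$ at or after $x$ in the same run contains $H_i(\psi\land\C\psi)$. If $i$ is correct at~$y$, then $y$ contains $B_i(\psi\land\C\psi)$. In that case, each $z\sim_iy$ where $i$ is correct contains $\psi$ and lies in~$X$. By the induction hypothesis for~$\psi$, the formula $H_i(\psi\land X)$ is true at~$y$. Coinduction shows that $\C\psi$ is true throughout~$X$.

Conversely, let $\C\psi$ be true at~$x$. For each $i$ there is a point $y$ at or after $x$ where $i$ is faulty or $B_i(\psi\land\C\psi)$ is true. By (W2), $y$ contains $H_i(\psi\land\C\psi)$. Thus $x$ contains $\E(\psi\land\C\psi)$, and therefore~$\C\psi$.
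\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hope}]\label{pf:hope}
The accessibility relation of $H_i$ is the restriction of $\sim_i$ to the points where $i$ is correct. We call it the \emph{hope relation} of~$i$. It is symmetric and transitive, which gives soundness.

The proof of Lemma~\ref{lem:temporal} applies to~$\vdash_H$, with the formulas $H_i\theta$ counted as letters. Hence the temporal operators are provably monotone, and so is $\C$ by (Fix) and (Ind). Provably equivalent formulas can therefore replace each other in any context.

Translate the full language into the hope language by
\[
(K_i\theta)^*:=\theta^*\land H_i\theta^*,\qquad (\cor{i})^*:=\neg H_i\bot,
\]
letting $*$ fix the other atoms and commute with the other operators. The logic $\mathsf{KB4}$ proves the $\mathsf{S5}$ laws for $\theta\land H_i\theta$, because the reflexive closure of a symmetric and transitive relation is an equivalence relation. It also proves
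\[
H_i\neg H_i\bot,\qquad \neg H_i\bot\land H_i\theta\to\theta,\qquad H_i\bot\to H_i\theta.
\]
These show that the translation of $\cor{i}\to K_i(\cor{i}\to\theta)$ is provably equivalent to $H_i\theta^*$. So the translations of (Fix) and (Ind) are derivable, and $*$ turns $\vdash$-derivations into $\vdash_H$-derivations. They also show, by induction, that unfolding the hope operators in a formula of the hope language and then applying $*$ gives a provably equivalent formula. Completeness now follows from Theorem~\ref{thm:complete}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
(1) The point $x$ has the form $(r,0)$, and $i$ is correct throughout~$r$. By (Fix), $H_i\Anc(\gamma)$ is true at some $(r,t)$. Then $\Anc(\gamma)$ is true there as well, which forces $t=0$.

(2) Apply coinduction to the set of points with time~$0$.

(3) Let $R'$ be the set of runs in which $\Anc(\gamma)$ is true at time~$0$. Suppose that $r\in R'$, that $(r',t')\sim_i(r,t)$, and that $i$ is correct at $(r',t')$. Perfect recall gives $(r',0)\sim_i(r,0)$, and $i$ is correct at $(r',0)$ by~(F). By (1), $r'\in R'$. So the points of $R'$ are closed under all hope relations. Restricting the system to $R'$ therefore preserves the truth values of hope formulas at these points. This follows by induction on formulas and, for~$\C$, on the ordinal stages of the greatest fixed point. The restricted system is as required.
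\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exptime}]
Run the elimination of Lemma~\ref{lem:elim} on the least closure. There are exponentially many types, so it suffices to detect defects in time polynomial in $|S|$ and $|\Sigma|$. View $S$ as a graph with the edges~\eqref{eq:step}. Given $s$ and $S'\subseteq S$, we can test whether some trace over $S$ visits $s$ and stays in $S'$ from that visit on. This amounts to a reachability test and a generalized B\"uchi emptiness test. Such a test detects (D1), and (D2) is checked directly.

For (D3), note that $\psi$-ensembles are closed under componentwise unions. We compute the largest one on the views occurring in $S$ by starting from all of them and repeatedly discarding a view that violates Def.~\ref{def:defect}. A view in $Z_i$ violates it iff it belongs to a type $s\ni\cor{i}$ lying on a trace such that either $\psi\notin s$, or, for some~$j$, all types from $s$ on contain $\cor{j}$ and have their $j$-view outside~$Z_j$. These are tests of the form above.

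For hardness, we reduce from satisfiability in $n$-agent $\mathsf{S5}$ with ordinary common knowledge~$C$, which is EXPTIME-hard for $n\ge2$~\cite{HM92}. Obtain $\theta'$ from $\theta$ by recursively replacing $K_i\psi$ with $H_i\psi'$ and $C\psi$ with $\C(\neg Y\top\land\psi')$. In any system, the points satisfying $\Anc(\top)$ form an $\mathsf{S5}$ model~$N$, which is closed under the hope relations by Lemma~\ref{lem:anchor}(1). At $x\in N$, the formula $\C(\neg Y\top\land\psi')$ is true iff $\psi'$ is true on the connected component of $x$ in~$N$. From left to right, the hope promised by (Fix) must again be attained at time~$0$. From right to left, use coinduction. Hence $\theta'$ is true at $x\in N$ iff $\theta$ is true at $x$ in the model~$N$.

Every $\mathsf{S5}$ model arises as such an~$N$: take one fault-free run per world, and let the local state of $i$ consist of the time and the $i$-class of that world. Thus $\theta$ is satisfiable iff $\theta'\land\Anc(\top)$ is.
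\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]\label{pf:stable}
The first claim and closure under $\land$, $\lor$, and $\ev$ follow from (F) and Lemma~\ref{lem:temporal}. By that lemma, $\psi$ is $\Gamma$-stable iff $\once\psi\to\psi$ is derivable. For such~$\psi$, (PR) gives $K_i\psi\to\alw K_i\psi$. Closure under $B_i$ and $H_i$ follows because $\neg\cor{i}$ is stable.

Finally, let $\psi$ be stable and put $\chi:=\C\psi$. By (Fix), we derive $\chi\to\E(\psi\land\once\chi)$. The consequent is stable by the cases already treated. Hence $\once\chi\to\E(\psi\land\once\chi)$ is derivable, and (Ind) gives $\once\chi\to\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Only completeness remains to be shown. Let $L_i$ consist of $\top$ and the formulas $K_i\theta$ in the least closure for $\Gamma$ and~$\varphi$. Each of the latter occurs in $\Gamma\cup\{\varphi\}$, or equals $B_i(\psi\land\C\psi)$ for some $\C\psi$ that occurs there. By Lemma~\ref{lem:stable}, all $\kappa\in L_i$ are stable. Add the formulas $\kappa\to\alw\kappa$ to~$\Gamma$, which does not change what is derivable.

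If $\lambda$ is $i$-local, then (PR) gives $\lambda\to\alw K_i\once\lambda$. By Lemma~\ref{lem:temporal}, $\once\lambda$ is then $i$-local too. We may thus choose a closure with
\[
\Lambda_i:=L_i\cup\{\once(\kappa\land\neg\kappa'):\kappa,\kappa'\in L_i\},
\]
since none of the additions creates a new subformula beginning with $K_i$ or~$\C$. If $\Gamma\nvdash_\pr\varphi$, then Lemma~\ref{lem:elim} provides a countermodel~$I_S$. We show that it has perfect recall.

Fix a trace, and let $\tau(\kappa)\in\N\cup\{\infty\}$ be the first time at which it contains $\kappa\in L_i$. The formula $\kappa$ is present from then on, and $\tau(\top)=0$. The formula $\once(\kappa\land\neg\kappa')$ is present at time $t$ iff $\tau(\kappa)\le t$ and $\tau(\kappa)<\tau(\kappa')$. So the $i$-view at time $t$ determines, and is determined by, the set $\{\kappa:\tau(\kappa)\le t\}$ with the linear preorder induced by~$\tau$. The views up to time~$t$, without repetitions, correspond to the nonempty downward closed subsets of this preorder, in increasing order. They are therefore determined by the view at time~$t$.
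\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]\label{pf:upper}
Take the least closure for (F) and the given formula~$\varphi$. For a sequence $\rho$ of types, let $h_i(\rho,t)$ be the sequence $\rho(0)|_i,\dots,\rho(t)|_i$ without consecutive repetitions. In the synchronous case, keep the repetitions; the rest of the proof is the same.

\smallskip\noindent\emph{The game.}
Builder (player~I) and Spoiler (player~II) play in \emph{stages}. In each stage, Builder constructs a new coherent sequence $\rho$ of types, one nonempty finite piece per move. For each $\ev\theta\in\Sigma$, each piece must include a type that settles it. With her first piece, she \emph{marks} a time $t$ in that piece.

In the first stage, we require $\varphi\in\rho(t)$. Every later stage answers a \emph{request} $(i,h,K_i\theta)$, and we require $h_i(\rho,t)=h$ and $\theta\notin\rho(t)$. If $K_i\theta$ is $B_i(\psi\land\C\psi)$ and $\psi\in\rho(t)$, Builder must also \emph{name} an agent $j$ with $\ev H_j(\psi\land\C\psi)\notin\rho(t)$.

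After each piece, Spoiler may \emph{pass}, which has priority~$0$. Otherwise, he starts a new stage with a request $(k,h_k(\rho,t'),\kappa)$, where $\rho(t')$ is already constructed and $\kappa\in\Lambda_k\setminus\rho(t')$. The request is a \emph{pursuit} if Builder named $k$ in the current stage, $t'\ge t$, and $\kappa=B_k(\psi\land\C\psi)$ for the same~$\psi$. Pursuits have priority~$1$, and all other requests have priority~$2$.

Moves are coded by numbers. After the first illegal move, the priority is constantly $1$ if Builder made it and constantly $2$ if Spoiler did. This is a game as in Def.~\ref{def:games}. We show that Builder wins iff $\varphi$ is satisfiable.

\smallskip\noindent\emph{From a system to a strategy.}
In a system with perfect recall, the true members of $\Sigma$ along a run form a trace. Views depend only on local states, so $i$-indistinguishable points have equal histories~$h_i$. In each stage, Builder selects a point, marks its time, and plays the trace of its run in legal pieces. She starts with a point satisfying~$\varphi$. A request for $K_i\theta$ refers to a point $x$ of her current run where $K_i\theta$ is false. She answers with a point $y\sim_ix$ where $\theta$ is false.

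For $K_i\theta=B_i(\psi\land\C\psi)$, she chooses $y$ as follows. Let $X_0$ be the set of all points, let $X_{\alpha+1}$ be the set where $\E(\psi\land X_\alpha)$ is true, and take intersections at limit ordinals. These sets decrease to the set where $\C\psi$ is true. A point has \emph{rank} $\alpha$ if it lies in $X_\alpha\setminus X_{\alpha+1}$. Among the points $y\sim_ix$ where $i$ is correct, Builder takes one that falsifies $\psi$ if possible. Otherwise, she takes one that falsifies $\C\psi$ and has least rank~$\alpha$. In this case, there is an agent $j$ such that $H_j(\psi\land X_\alpha)$ is false from $y$ on. Then $H_j(\psi\land\C\psi)$ is also false from $y$ on, and she names~$j$.

If Spoiler now pursues, Builder has an answer that falsifies $\psi$ or lies outside~$X_\alpha$. So her answer either names no agent, in which case it cannot be pursued, or has smaller rank. Hence there is no infinite sequence of consecutive requests that are all pursuits, and Builder wins.

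\smallskip\noindent\emph{From a strategy to a system.}
Fix a winning strategy for Builder. Consider the plays following it in which Spoiler moves legally and passes forever in some stage. The sequence built in that last stage is a trace. Form the trace system of all these traces, with local states $h_i(\rho,t)$. It has perfect recall, and it is synchronous if repetitions were kept. Some point contains~$\varphi$. Condition (W1) holds because Spoiler can wait until the point in question is constructed, make the request, and then pass forever.

Suppose (W2) fails for $\C\psi$. Then truth and membership agree for~$\psi$, and $B_i(\psi\land\C\psi)$ is true at some point $x$ that lacks it. Spoiler plays so as to reach $x$ and makes the corresponding request. Let $\rho$ be the trace that Builder would construct if he passed from then on, and let $t$ be its marked time. We have $(\rho,t)\sim_ix$, and $i$ is correct at $(\rho,t)$. So $\psi\land\C\psi$ is true there. In particular, $\psi\in\rho(t)$, and Builder names an agent~$j$.

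All types of $\rho$ from time $t$ on contain $\cor{j}$ and lack $B_j(\psi\land\C\psi)$. Yet by (Fix), this last formula is true at $(\rho,t')$ for some $t'\ge t$. Spoiler waits until $\rho(t')$ is constructed and pursues. The situation now repeats, so he can pursue forever, which contradicts the choice of strategy. Thus (W2) holds, and $\varphi$ is satisfiable by Lemma~\ref{lem:truth}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:waiting}]\label{pf:waiting}
Fix $x$ and the priority function from Def.~\ref{def:games}. Enumerate the positions computably and without repetition as $u_0,u_1,\dots$. We identify $\beta\in\N^\omega$ with the strategy for~I that plays $\beta(m)$ at~$u_m$. Likewise, a block $g$ is a partial strategy, defined at the positions $u_m$ with $m<|g|$.

For finite or infinite~$g$, call a position $v$ a \emph{$g$-exit} of a position $u$ if:
\begin{itemize}
\item $v$ properly extends~$u$, and $g$ is defined at all positions from $u$ to $v$ inclusive;
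\item player~I follows $g$ on the way from $u$ to~$v$;
\item $v$ has nonzero priority, and all positions strictly between $u$ and $v$ have priority~$0$.
\end{itemize}
For a block~$g$, there are finitely many $g$-exits, and they can be computed. They remain exits when $g$ is extended. Every $\beta$-exit is a $(\beta{\restriction}k)$-exit for some~$k$.

We assign finite sets $\Open_\sigma$ and $\Saved_\sigma$ of positions to each list~$\sigma$. Let $\Act_\sigma$ be $\Open_\sigma$ if this set is nonempty, and $\Saved_\sigma$ otherwise. For the empty list, $\Open$ is empty and $\Saved$ consists of the empty position. Further,
\begin{align*}
\Open_{\sigma g}&:=\{g\text{-exits of priority 1 of members of }\Act_\sigma\},\\
\Saved_{\sigma g}&:=\Saved_\sigma\cup\{g\text{-exits of priority 2 of members of }\Act_\sigma\}.
\end{align*}
Put $D_x:=\{\sigma:\Open_\sigma=\varnothing\}$. These sets are uniformly decidable and contain the empty list.

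(1) Let $\beta$ be a winning strategy, and let $\sigma_m:=(g_1,\dots,g_m)$ for prefixes $g_1,g_2,\dots$ of~$\beta$. All positions in the sets assigned to $\sigma_m$ are consistent with~$\beta$. Suppose that $\Open_{\sigma_m}$ is nonempty for all $m\ge m_0$. For such~$m$, each member of $\Open_{\sigma_{m+1}}$ is a $\beta$-exit of priority~$1$ of a member of $\Open_{\sigma_m}$. K\"onig's lemma gives an infinite chain of such exits. Its union is a play that follows $\beta$ and is lost by~I, a contradiction.

(2) For each $\sigma\in V$, fix a sequence $\beta_\sigma$ witnessing its membership in $\Pre(V)$. If $\sigma\notin D_x$, choose it to witness the assumption on ranks. Thus, for every~$k$, we can \emph{advance} from $\sigma$ to some $\sigma g\in V$ with $g$ extending $\beta_\sigma{\restriction}k$, and the rank decreases if $\sigma\notin D_x$.

Player~I plays in phases. Each phase starts with a list $\sigma\in V$ such that the current position $u$ lies in $\Act_\sigma$. Initially, both are empty. She follows $\beta_\sigma$ until the play reaches a $\beta_\sigma$-exit $v$ of~$u$. She then advances to $\sigma g$, with $k$ so large that $v$ is a $g$-exit of~$u$.

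If $v$ has priority~$1$, then $v\in\Open_{\sigma g}=\Act_{\sigma g}$, and the next phase starts with the list $\sigma g\notin D_x$. If $v$ has priority~$2$, then $v\in\Saved_{\sigma g}$. In this case, she advances further, without making moves, as long as her list is outside~$D_x$. Since the ranks decrease, she arrives at some $\sigma'\in V\cap D_x$. Then $v\in\Saved_{\sigma'}=\Act_{\sigma'}$, and the next phase starts with~$\sigma'$.

If some phase never ends, the priorities are eventually~$0$. Otherwise, infinitely many phases end with priority~$2$, since the ranks would else decrease forever. In both cases, I wins.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]\label{pf:lower}
Take $D:=D_x$ from Lemma~\ref{lem:waiting}. Code a finite or infinite sequence $g=(a_0,a_1,\dots)$ by $\code{g}:=0^{a_0}10^{a_1}1\cdots$, and a list $\sigma=(g_1,\dots,g_m)$ by $\code{\sigma}:=\#\code{g_1}\cdots\#\code{g_m}$. Compute from $x$ a deterministic one-tape Turing machine $M$ that accepts $\code{\sigma}$ iff $\sigma\in D$, and that halts upon acceptance. Its configurations are written as nonempty words in the usual way, with initial configuration $q_0\code{\sigma}$. We write $z\rightsquigarrow z'$ for one step of~$M$ and $\varepsilon$ for the empty word.

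\smallskip\noindent\emph{Scripts.}
A \emph{script} consists of a kind, two \emph{data words} $d_1,d_2$, and two \emph{work words} $z_1,z_2$. It must match one row of the following table, where $\sigma$ is a list, $g$ is a block, $\beta\in\N^\omega$, and $z,z'$ are configurations.
\[
\begin{array}{l|ll|ll|l}
\text{kind}&d_1&z_1&d_2&z_2&\text{condition}\\\hline
\kchoice&\code{\sigma}&\varepsilon&\code{\sigma}\,\$\,\code{\beta}&\varepsilon&\\
\kcommit&\code{\sigma}\,\#\,\code{g}&\varepsilon&\code{\sigma}\,\$\,\code{g}&\varepsilon&\\
\kstep&\code{\sigma}&\varepsilon&\code{\sigma}&q_0\code{\sigma}&\\
\kstep&\code{\sigma}&z&\code{\sigma}&z'&z=z'\text{ or }z\rightsquigarrow z'\\
\kaccept&\code{\sigma}&z&\code{\sigma}&z&z\text{ is accepting}
\end{array}
\]
The \emph{list of a script} is the list coded by~$d_1$. Unless the kind is $\kchoice$, it is also determined by~$d_2$. A script with list $\sigma$ is \emph{honest} if either $z_1=\varepsilon$, or $M$ accepts from $z_1$ exactly when $\sigma\in D$. Since $M$ is deterministic, using $z_2$ in place of $z_1$ gives an equivalent definition.

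Pad the finite words with a fresh symbol~$\sqcup$, and read the four words and the constantly repeated kind in parallel. The scripts then form an $\omega$-regular language. Indeed, each row prescribes a regular format, and relates words by equality up to a bounded local change or a shift by one position. Compute a B\"uchi automaton for this language.

\smallskip\noindent\emph{The formula.}
We use an atom for each state and each input symbol of the automaton, and one more atom~$e$. The kinds are then Boolean combinations of atoms. An \emph{observation} of agent $i\in\{1,2\}$ is a Boolean formula that specifies the value of $e$ and the current symbols of $d_i$ and~$z_i$, and nothing else. Agents $i\ge3$ share the words and observations of agent~1. Let $\gamma$ be the conjunction of the following formulas.
\begin{itemize}
\item[(a)] Exactly one state and one input symbol are true; $\neg Y\top$ implies that the state is initial; $Y(q\land a)$ implies that the state is an $a$-successor of~$q$; and $\ev$ holds of the disjunction of the final states.
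\item[(b)] $e\leftrightarrow\neg Ye$, and $o\to H_io$ for each agent $i$ and each observation $o$ of~$i$.
\item[(c)] $\kchoice\to\neg H_2\neg\kcommit$.
\item[(d)] $\kcommit\to\neg H_1\neg\kchoice$.
\item[(e)] $\kcommit\to\neg\C\neg\kaccept$.
\end{itemize}
Let $\varphi_x:=\Anc(\gamma)\land\kchoice\land\omega_1$, where the Boolean formula $\omega_1$ says that the current symbol of $d_1$ is~$\sqcup$. At time~$0$, this means that the list is empty.

\smallskip\noindent\emph{Proof of \textup{(1)}.}
Take $\beta$ from Lemma~\ref{lem:waiting}(1). Create one fault-free run for each honest script whose list consists of prefixes of~$\beta$, allowing only this $\beta$ in $\kchoice$ scripts. Label it with an accepting run of the automaton, and make $e$ true at even times. The local state of an agent at time $t$ consists of the first $t+1$ symbols of its two words. This system is synchronous, has perfect recall, and validates (a) and~(b).

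Each point of the $\kchoice$ run with list $\sigma$ is indistinguishable for agent~2 from a point of the $\kcommit$ run with list $\sigma g$, for a sufficiently long prefix $g$ of~$\beta$. This gives~(c). Agent~1 never distinguishes the $\kcommit$ run and the $\kchoice$ run with the same list. This gives~(d).

For (e), let $F$ be the set of runs in which $\C\neg\kaccept$ is false at all times. By (Fix), $F$ contains all $\kaccept$ runs and has the following property:
\begin{itemize}
\item[($*$)] if, for some fixed~$i$, each point of $r$ is $i$-indistinguishable from a point of some run in~$F$, then $r\in F$.
\end{itemize}
In particular, a $\kcommit$ run lies in $F$ iff the $\kchoice$ run with the same list does.

Let $\sigma\in D$ be a list of prefixes of~$\beta$, with accepting computation $q_0\code{\sigma}=z^0\rightsquigarrow\dots\rightsquigarrow z^m$. Consider the runs with list $\sigma$ and work words
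\[
(\varepsilon,z^0),\ (z^0,z^0),\ (z^0,z^1),\ (z^1,z^1),\ \dots,\ (z^m,z^m),
\]
where the last run is of kind $\kaccept$ and the others are of kind $\kstep$. All of them are honest, and consecutive ones agree on both words of agent~1 or on both words of agent~2. By~($*$), they all lie in~$F$. So does the $\kchoice$ run with list~$\sigma$, which agent~1 cannot distinguish from the first of them.

Now suppose that the $\kchoice$ run with some list $\sigma$ is not in~$F$. We have just seen that $\sigma\notin D$. By~($*$) for agent~2, there is a prefix $g$ of $\beta$ such that the $\kcommit$ run with list $\sigma g$ is not in~$F$. Then neither is the $\kchoice$ run with that list. Iterating, we obtain an infinite sequence of prefixes of $\beta$ with only finitely many initial segments in~$D$. This contradicts the choice of~$\beta$. Hence (e) is valid. By Lemma~\ref{lem:anchor}(2), $\varphi_x$ is true at time~$0$ of the $\kchoice$ run with the empty list.

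\smallskip\noindent\emph{Proof of \textup{(2)}.}
Lemma~\ref{lem:anchor}(3) gives a fault-free system with perfect recall that validates~$\gamma$. In it, $H_i$ coincides with~$K_i$. By~(a), each run spells out a script, and some $\kchoice$ run has the empty list. By~(b), local states determine observations, and observations change in every round. Perfect recall therefore gives the following: if $(r,t)\sim_i(r',t')$, then $t=t'$ and the words of agent $i$ in $r$ and $r'$ agree up to time~$t$.

Let $W$ be the set of lists of $\kchoice$ runs. It contains the empty list. It also contains the list of every $\kcommit$ run, by (d) applied after $d_1$ has reached the padding. Let $V$ be the least set of lists with
\[
(W\cap D)\cup\Pre(V)\subseteq V,
\]
and rank its members by the ordinal stage at which they enter this inductive definition. We claim that the list of every $\kcommit$ run lies in~$V$.

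Let $U$ be the set of honest runs whose list lies in $W\setminus V$. It contains no $\kaccept$ run, because the list of an honest $\kaccept$ run lies in~$D$. Take $r\in U$, with list~$\sigma$, and an agent~$i$. We show that at all sufficiently late times, every run $r'$ that $i$ cannot distinguish from $r$ lies in~$U$.
\begin{itemize}
\item Suppose that $i\ne2$ or that $r$ is not a $\kchoice$ run. Both words of $i$ are then finite. Once they have reached the padding, $i$ has the same words in~$r'$. These words determine the list and whether the run is honest, so $r'\in U$.
\item Suppose that $i=2$ and that $r$ is a $\kchoice$ run with sequence~$\beta$. Since $\sigma\notin\Pre(V)$, there is $k$ such that $\sigma g\notin V$ for all blocks $g$ extending $\beta{\restriction}k$. Wait until agent~2 has seen $\code{\sigma}\,\$\,\code{\beta{\restriction}k}$. Then $r'$ is a $\kchoice$ run with list~$\sigma$, or a $\kcommit$ run with list $\sigma g$ for such a block~$g$. In both cases, $r'$ is honest and its list lies in $W\setminus V$.
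\end{itemize}
By coinduction, $\C\neg\kaccept$ is true at all points of runs in~$U$. By~(e), $U$ contains no $\kcommit$ run. Since $\kcommit$ runs are honest and have their lists in~$W$, the claim follows.

Finally, consider a $\kchoice$ run with list $\sigma$ and sequence~$\beta$. For any~$k$, apply (c) after agent~2 has seen $\code{\sigma}\,\$\,\code{\beta{\restriction}k}$. This gives a $\kcommit$ run with list $\sigma g$, where $g$ extends $\beta{\restriction}k$. By the claim, $\sigma g\in V$. Hence $W\subseteq\Pre(V)$. By construction, each member of $V$ outside $W\cap D$ lies in $\Pre$ of the members of smaller rank. The empty list lies in $W\cap D\subseteq V$. All hypotheses of Lemma~\ref{lem:waiting}(2) are thus satisfied, and $x\in X$.
\end{proof}

\end{document}
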